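# Phase transitions of reuniting Brownian walkers are at least of third order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ non-intersecting Brownian walkers on a circle of length $L$ which return to their starting points at time 1. When all of them start at one point, their large $N$ free energy has the third order Douglas–Kazakov transition at $A:=4\pi^2N/L^2=\pi^2$. We let the starting angles have an arbitrary limiting distribution $\mu$, and prove that the free energy $f_\mu$ always satisfies $0\le-(A^2f_\mu)'''\le 6/A+1/2$. Hence no starting configuration produces a transition of order less than three. The bound is optimal within a factor 8 for every $A$. Every real order $\alpha\ge3$ occurs at any prescribed $A<\pi^2$, and third order transitions can be dense in an interval. There is no transition beyond $\pi^2$, and none at $\pi^2$ unless $\mu$ is a point mass. The bounds on the order and the location also hold between absorbing or reflecting walls. For complex starting angles a second order transition is possible.

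## 1 Introduction

### 1.1 Background

Douglas and Kazakov [1] discovered that the large $N$ free energy of ${\rm U}(N)$ Yang–Mills theory on a sphere of area $A$ has a jump in its third derivative at $A=\pi^2$. Rigorous treatments are given in [2, 3].

Forrester, Majumdar and Schehr [4] turned this into a statement about Brownian walkers (see also [5]). Let $N$ walkers leave one point of a circle of length $L$, avoid each other, and meet there again at time 1. Their reunion probability is an explicit multiple of the sphere partition function at $A=4\pi^2N/L^2$. It therefore has a third order transition at $L=2\sqrt N$. Absorbing and reflecting walls lead in the same way to the groups ${\rm Sp}(2N)$ and ${\rm SO}(2N)$. The critical window, where Tracy–Widom laws appear, was studied further in [6, 7, 8].

In [4] the walkers are first placed at distinct angles, to which they must return, and these angles are then sent to zero. If the angles are kept, the sphere becomes a cylinder with the same holonomy at both ends. The cylinder and the disc were analysed by saddle point methods in [9, 10, 11], where the transition is tied to the closing of a gap in the density of walkers. The free energy is expressed there through a boundary value problem for the complex Burgers equation [12], which was justified on the line in [13]. This description does not readily show how singular the free energy can be.

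Third order transitions are common in related models [14]. The universality results known to us assume a regular situation. Examples are a wall pushing a radial Coulomb gas or an off-critical one-cut log-gas [15], and the merging of two cuts in a matrix model [16, 17]. Without such assumptions the third derivative of a matrix model free energy can be unbounded, as at the birth of a cut [18].

### 1.2 The problem and summary of new results

We ask how much of the conclusion of [4] survives when nothing is assumed about the starting configuration.

**Model I (circle).** For $a\in\{0,\frac12\}$ and angles $\theta_1,\dots,\theta_N$, put

$$k(z,w)=\sum_{n\in\mathbb Z+a}e^{-An^2/2N}e^{in(z-\bar w)},\qquad Z_N(A;\theta)=\frac{\det[k(\theta_i,\theta_j)]_{i,j=1}^N}{\prod_{i<j}\big|2\sin\frac{\theta_i-\theta_j}2\big|^2}.\tag{1}$$

Take $A=4\pi^2N/L^2$ and $a\equiv(N-1)/2$ modulo 1. Then the determinant is $(2\pi)^N$ times the probability density that walkers started at these angles occupy them again at time 1 without having met (see [8]). By the Cauchy–Binet formula,

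$$Z_N=e^{-A(N^2-1)/24}\sum_R|\chi_R(U)|^2e^{-AC_2(R)/2N},\qquad U={\rm diag}(e^{i\theta_j}),$$

where the sum is the Yang–Mills partition function of the cylinder.

The denominator in (1) does not depend on $L$. It makes $Z_N$ extend to a positive continuous function at coinciding angles. For $\theta=0$ and $a=0$, $Z_N$ equals $L^{N^2}\tilde G_N(L)$ in the notation of [4], up to a factor depending only on $N$. Our results hold for either value of $a$.

Suppose that $N^{-1}\sum_j\delta_{\theta_j}$ converges weakly to a probability measure $\mu$. We shall see that the following limit exists:

$$f_\mu(A)=\lim_{N\to\infty}N^{-2}\log Z_N(A;\theta).$$

We write $\Phi_\mu(A)=A^2f_\mu(A)$.

**Models II and III (absorbing and reflecting walls).** Here the walkers move in $[0,L]$ and return to starting points $L\theta_j/\pi$, and $A=2\pi^2N/L^2$. In both models the free energy is $2f_\mu(A)$, where $\mu$ is the limiting distribution of the $2N$ angles $\pm\theta_j$ (Appendix B). Theorems 1 and 2 therefore apply to them too.

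We say that $f_\mu$ has a *transition of order $\alpha$* at $A_*$ if there is a function $f_0$, analytic near $A_*$, such that $f_\mu=f_0$ just to the left of $A_*$ and $f_\mu-f_0\sim C(A-A_*)^\alpha$ as $A\downarrow A_*$, with $C\ne0$.

**Summary of new results.**

- **Theorem 1 (lower bound on the order).** *For every probability measure $\mu$ on the circle, $f_\mu$ is twice continuously differentiable on $(0,\infty)$, $f_\mu''$ is locally Lipschitz, and almost everywhere*
$$0\le-\Phi_\mu'''(A)\le\frac6A+\frac12.\tag{2}$$
*In particular every transition has order at least 3. For each $A$, some $\mu$ attains at least one eighth of the upper bound.*

- **Theorem 2 (location).** *For every probability measure $\mu$ on the circle, $f_\mu$ is real analytic on $(\pi^2,\infty)$. It is also analytic at $\pi^2$ unless $\mu$ is a point mass.*

- **Theorem 3 (examples).** *(i) For every $A_*\in(0,\pi^2)$ and every real $\alpha\ge3$, there is a $\mu$ with a transition of order $\alpha$ at $A_*$.*

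  *(ii) Let $\bar A<\pi^2$ and let $E\subset(0,\bar A)$ be countable. There is a $\mu$ for which $f_\mu''$ has left and right derivatives throughout $(0,\bar A)$, and they differ exactly on $E$. If $E$ is dense, $f_\mu$ is nowhere analytic in $(0,\bar A)$.*

- If the angles in (1) may be complex, $f_\mu''$ can jump (Section 5.3). So Theorem 1 does need the holonomy to be unitary.

The main step is the inequality of Section 3.3, which is uniform in the number, masses and positions of the clusters of walkers. The tools leading up to it are known. The description of Bergman kernels by subharmonic envelopes follows Berman [19]. For the relation of such envelopes to Laplacian (Hele-Shaw) growth and quadrature domains, see [20, 21, 22]. The reflection argument of Section 3.1 is that of Aharonov and Shapiro [23]. Hadamard's formula was used for third derivatives of a free energy in [24].

Section 2 expresses $f_\mu$ through a growing droplet. Sections 3, 4 and 5 prove Theorems 1, 2 and 3. The large $N$ limits are derived in the appendices.

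## 2 Correspondence between reunion probabilities and Laplacian growth

### 2.1 The free energy

Write $z=x+iy$ on the cylinder $\mathcal C=\mathbb C/2\pi\mathbb Z$, and let

$$\ell(z)=\log|2\sin(z/2)|^2=\log(2\cosh y-2\cos x).$$

Then $\Delta\ell=4\pi\delta_0$ and $\ell\le|y|+\log4$. For a finite positive measure $\eta$ of compact support, put

$$Q_\eta=2y^2-\ell*\eta,$$

and let $\psi_\eta$ be the largest subharmonic function on $\mathcal C$ lying below $Q_\eta$. Appendix A proves that the limit $f_\mu$ exists and that

$$\Phi_\mu(A)=\int_0^A\!\int\psi_{t\mu}\,d\mu\,dt.\tag{3}$$

This holds even for complex angles, provided they stay in a fixed compact subset of $\mathcal C$.

We need three properties of $\psi_\eta$. In them $\eta$ has mass at most $R$ and support in $\{|y|\le R\}$, and constants depend only on $R$.

**(P1)** We have $y^2-C\le\psi_\eta\le2y^2+C$ and $0\le\Delta\psi_\eta\le4$. Hence $\psi_\eta$ is $C^1$, and its gradient is bounded on compact sets, uniformly in $\eta$.

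**(P2)** If $\eta_k$ and $\eta_k'$ have equal masses and $\eta_k-\eta_k'\to0$ weakly, then $\psi_{\eta_k}-\psi_{\eta_k'}\to0$ uniformly.

**(P3)** The map $t\mapsto\psi_{t\mu}(z)$ is concave, and hence continuous for $t>0$.

To prove these, let $\omega_r$ be a smooth radial mollifier of radius $r$, and put $c_r=\int2y^2\omega_r=O(r^2)$. The subharmonic function $y^2-C$ lies below $Q_\eta$. Every subharmonic minorant of $Q_\eta$ lies below $Q_\eta*\omega_1\le2y^2+C$. The regularized supremum of the minorants is at most $Q_\eta$ almost everywhere. It is then at most $Q_\eta$ everywhere, because $Q_\eta*\omega_r\le Q_\eta+c_r$. This gives the existence of $\psi_\eta$ and the first bounds in (P1).

Next let $\eta'$ have the same mass as $\eta$, and put $\varepsilon_r=\sup|\ell*\omega_r*(\eta-\eta')|$. The subharmonic function $\psi_\eta*\omega_r$ is at most $Q_\eta*\omega_r\le Q_{\eta'}+c_r+\varepsilon_r$. Therefore

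$$\psi_\eta\le\psi_\eta*\omega_r\le\psi_{\eta'}+c_r+\varepsilon_r.$$

Taking $\eta'=\eta$ and $r\to0$ gives $\Delta\psi_\eta\le4$.

For fixed $r$, the functions $w\mapsto\ell*\omega_r(z-w)-|{\rm Im}\,z|$, indexed by $z\in\mathcal C$, are uniformly bounded and equicontinuous on $\{|{\rm Im}\,w|\le R\}$. So $\varepsilon_r\to0$ along the sequence in (P2), and (P2) follows. Finally, (P3) holds because $Q_{t\mu}$ is affine in $t$.

By (P1) and (P2), weak convergence $\mu_k\to\mu$ on the circle implies

$$\Phi_{\mu_k}\to\Phi_\mu\quad\text{locally uniformly.}\tag{4}$$

### 2.2 The droplet of finitely many clusters

Now let $\eta=\sum_{j=1}^nM_j\delta_{\theta_j}$, with $M_j>0$ and real $\theta_1<\dots<\theta_n<\theta_1+2\pi$. Put $u=u_\eta=Q_\eta-\psi_\eta\ge0$. We call the open set $\Omega=\{u>0\}$ the *droplet*.

The function $\psi_\eta$ is harmonic in $\Omega$, since otherwise its harmonic replacement in a small disc would be a larger minorant. Also $u$ is even in $y$, and it is $C^1$ away from the atoms. Thus

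$$\Delta u=4-4\pi\eta\ \text{ in }\Omega,\qquad u=|\nabla u|=0\ \text{ outside }\Omega.$$

We record four facts.

**(D1)** *$\Omega$ is bounded.* Spread each atom uniformly over a planar disc of radius $r$ centred at it, and project to $\mathcal C$. For large $r$ the resulting measure $\rho$ has density at most $1/\pi$. Then $2y^2-\ell*\rho$ is a subharmonic minorant of $Q_\eta$, and it equals $Q_\eta$ for $|y|>r$.

**(D2)** *Let $v\ge0$ vanish outside a bounded open set $D$. If $Q_\eta-v$ is continuous and subharmonic on $\mathcal C$, and harmonic in $D$, then $v=u$.* Indeed, $\psi_\eta-(Q_\eta-v)$ is nonnegative, subharmonic in $D$, and zero outside $D$.

**(D3)** *$u_\eta$ increases with $\eta$.* If $\eta\le\eta'$, then $Q_\eta-u_{\eta'}=\psi_{\eta'}+\ell*(\eta'-\eta)$ is a subharmonic minorant of $Q_\eta$.

**(D4)** *$u_y\le0$ for $y>0$.* In $\Omega\cap\{y>0\}$ the function $u_y$ is harmonic. It is bounded above because $\ell_y>0$ there. It vanishes on the boundary except at the atoms, so the maximum principle applies.

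For $\eta=M\delta_0$ with $M<\pi^2$, (D2) shows that $\Omega$ is the disc $|z|<\sqrt M$, and that in it

$$u=|z|^2-M-M\log(|z|^2/M).\tag{5}$$

The Douglas–Kazakov point $M=\pi^2$ is the moment when this disc touches itself around the cylinder.

Call $\eta$ *covering* if $\Omega$ contains the whole circle $y=0$. Every probability measure $\mu$ on the circle is a weak limit of finitely supported probability measures $\mu_k$ such that

$$A\mu_k\ \text{ is covering for all }A\ge1/k.\tag{6}$$

To see this, give weight $1-1/k$ to a finitely supported approximation of $\mu$. Share the remaining weight among $n>\pi^2k^2$ equally spaced points. By (5) and (D3), the droplet contains the discs of radius $1/(k\sqrt n)>\pi/n$ about these points.

In view of (4), it is therefore enough to prove uniform estimates for covering measures. We never have to follow a droplet through a change of topology.

## 3 The order of the transitions

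### 3.1 Conformal map of a covering droplet

Let $\mathbb S=\{|{\rm Im}\,\sigma|<\pi/2\}$. For $T>0$ define

$$\tau(\sigma)=\lim_{l_0\to\infty}\sum_{|l|\le l_0}\tanh\frac{\sigma+lT}2,\qquad K(s)=\sum_{l\in\mathbb Z}{\rm sech}(s+lT),\qquad J(s)=\sum_{l\in\mathbb Z}{\rm sech}^2(s+lT).$$

The function $\tau$ has period $2\pi i$ and satisfies $\tau(\sigma+T)=\tau(\sigma)+2$. Its poles, modulo $2\pi i$, are simple, lie at $i\pi+T\mathbb Z$, and have residue 2.

Consider the maps

$$\varphi(\sigma)=c+\sum_{j=1}^nb_j\tau(\sigma-s_j),\tag{7}$$

with $c\in\mathbb R$, $0=s_1<\dots<s_n<T$, $b_j>0$ and $\sum_jb_j=\pi$. They have $2n$ free parameters. Since $\tanh(s/2+i\pi/4)=\tanh s+i\,{\rm sech}\,s$,

$${\rm Re}\,\varphi'(s\pm i\pi/2)=\sum_jb_jJ(s-s_j)>0.\tag{8}$$

By periodicity and the maximum principle, ${\rm Re}\,\varphi'>0$ on the closed strip. As the strip is convex, $\varphi$ is injective there. It maps $\mathbb S/T\mathbb Z$ onto an annulus $D\subset\mathcal C$ with analytic boundary, and it maps the real axis onto the circle $y=0$.

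**Lemma.** *The droplet of every covering $\eta=\sum_jM_j\delta_{\theta_j}$ is such an annulus, with*

$$\theta_j=\varphi(s_j),\qquad M_j=2b_j\varphi'(s_j).\tag{9}$$

*Conversely, every such annulus is the droplet of the measure defined by (9).*

*Proof.* Let $\eta$ be covering. By (D1) and (D4), the lift of $\Omega$ to $\mathbb C$ is a simply connected proper subdomain, symmetric about $\mathbb R$. Let $\varphi$ map $\mathbb S$ conformally onto it, with $\varphi(0)=\theta_1$ and $\varphi'(0)>0$.

The map $\varphi$ commutes with conjugation and maps $\mathbb R$ increasingly onto $\mathbb R$. Translation by $2\pi$ corresponds to an automorphism of $\mathbb S$ preserving the oriented real axis. Hence $\varphi(\sigma+T)=\varphi(\sigma)+2\pi$ for some $T>0$. Define $s_j$ and $b_j>0$ by (9).

The function $S=\bar z-\partial_zu$ is meromorphic in the lift of $\Omega$. Its poles are simple, lie at $\theta_j+2\pi\mathbb Z$, and have residues $M_j$. Put $\tilde S=S\circ\varphi$, which also commutes with conjugation. Since $\nabla u=0$ on $\partial\Omega$, both ${\rm Im}(\varphi+\tilde S)$ and ${\rm Re}(\varphi-\tilde S)$ tend to zero at the edges of $\mathbb S$.

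Schwarz reflection now extends $\varphi$ across the upper and lower edges by $\varphi(\sigma)=\tilde S(\sigma\mp i\pi)$. So $\varphi$ extends to a meromorphic function of period $2\pi i$. Its poles are simple, lie at $s_j+i\pi+T\mathbb Z$, and have residues $2b_j$.

The difference $\varphi-\sum_jb_j\tau(\cdot-s_j)$ is entire, has period $2\pi i$, and has a doubly periodic derivative. It is therefore constant. Comparing increments over a period $T$ gives $\sum_jb_j=\pi$.

For the converse, define $S$ by $S(\varphi(\sigma))=\varphi(\sigma+i\pi)$. Then $S=\bar z$ on $\partial D$, and the poles of $S$ in $D$ are simple, at the $\theta_j$, with residues $M_j$.

The real form $2\,{\rm Re}[(\bar z-S)\,dz]$ is well defined and closed on $D$ minus the atoms. It vanishes on $\partial D$. It has no periods about the atoms, since the residues are real. Hence it equals $dv$ for a function $v$, which is even in $y$ and may be taken to vanish on $\partial D$. Extended by zero, $v$ satisfies

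$$\Delta v=4\cdot\mathbf 1_D-4\pi\eta.\tag{10}$$

In $D\cap\{y>0\}$, the harmonic function $v_y=2(y+{\rm Im}\,S)$ is bounded above. It vanishes on the boundary except at the atoms, and it is not identically zero. Thus $v_y<0$ there, and $v>0$ in $D$. By (10) and (D2), $v=u$. ∎

### 3.2 The third derivative

Let $\mu=\sum_jm_j\delta_{\theta_j}$ be a finitely supported probability measure, and suppose that $A\mu$ is covering. We show that

$$-\Phi_\mu'''(A)=\frac1\pi\int_0^T\frac{G(s)^3}{|\varphi'(s+i\pi/2)|^2}\,ds,\qquad G(s)=\sum_jm_jK(s-s_j).\tag{11}$$

First we check that the parameters depend analytically on $A$. By (10), for every $h$ harmonic near $\bar D$,

$$\int_Dh\,dx\,dy=\pi\sum_jM_jh(\theta_j).\tag{12}$$

Such $h$ are dense in $C(\partial D)$, as one sees from Fourier series in the variable $\sigma$.

Denote by a dot an infinitesimal variation of the parameters for which all $\dot\theta_j=0$. Put $w=\dot\varphi/\varphi'$. This function is real on $\mathbb R$, and

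$$w(0)=0,\qquad w(\sigma+T)=w(\sigma)-\dot T.\tag{13}$$

On the upper and lower edges, the outward normal velocity of $\partial D$ is $V=\pm|\varphi'|\,{\rm Im}\,w$. Varying (12) gives

$$\oint_{\partial D}hV\,|dz|=\pi\sum_j\dot M_jh(\theta_j).\tag{14}$$

Suppose also that all $\dot M_j=0$. Then $V=0$, so the periodic harmonic function ${\rm Im}\,w$ vanishes. By (13), $w=0$ and $\dot T=0$. Thus $\dot\varphi=0$, and inspection of its poles gives $\dot s_j=\dot b_j=\dot c=0$.

So (9) defines a local analytic diffeomorphism from the $2n$ parameters to the $2n$ numbers $(\theta_j,M_j)$. By the converse part of the Lemma, its local inverse describes the droplets for nearby $A$. From now on the dot means $\partial/\partial A$.

Let $p$ solve $-\Delta p=\mu$ in $\Omega$ with $p=0$ on $\partial\Omega$. Then $\int h\,d\mu=\oint h|\nabla p|\,|dz|$ for harmonic $h$, so (14) gives $V=\pi|\nabla p|$.

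Both $u$ and $\nabla u$ vanish on the moving boundary, so $\dot u=0$ there. Since $\Delta\dot u=-4\pi\mu$, we get $\dot u=4\pi p$. In the same way, $\dot p$ is harmonic in $\Omega$, with boundary values $V|\nabla p|=\pi|\nabla p|^2$. As $Q_{A\mu}$ is affine in $A$, (3) yields

$$\Phi_\mu'''=\int\ddot\psi_{A\mu}\,d\mu=-4\pi\int\dot p\,d\mu=-4\pi^2\oint_{\partial\Omega}|\nabla p|^3\,|dz|.$$

The harmonic measure of $\mathbb S$ seen from $s_j$ has density ${\rm sech}(s-s_j)/2\pi$ on each edge. Hence $|\nabla p|=G/(2\pi|\varphi'|)$ on both edges, and (11) follows.

### 3.3 A bound uniform in the configuration

The integrand in (11) can be arbitrarily large, because $\varphi'$ nearly vanishes where two parts of the droplet have just merged. The idea is to bound two of the three factors $G$ by ${\rm Re}\,\varphi'$. What remains is the harmonic function ${\rm Re}(1/\varphi')$, which can be integrated exactly. We need three ingredients.

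First, write $d_j=\varphi'(s_j)>0$, so that $b_j=Am_j/2d_j$ by (9). Poisson's formula for ${\rm Re}(1/\varphi')$, which is periodic and even in ${\rm Im}\,\sigma$, reads

$$\frac1\pi\int_0^TK(s-s_j)\,\frac{{\rm Re}\,\varphi'}{|\varphi'|^2}\,ds=\frac1{d_j}.\tag{15}$$

In integrals over $s$, $\varphi'$ is evaluated at $s+i\pi/2$.

Second, we have

$$K^2\le\kappa J,\qquad\kappa=2(1+\pi/T).\tag{16}$$

Indeed, for $s\ge0$ and $l\ge0$ the numbers $a_l={\rm sech}(s+lT)$ satisfy $a_{l+k}\le a_l\,{\rm sech}(kT)$. Therefore

$$\Big(\sum_{l\ge0}a_l\Big)^2\le\Big(1+2\sum_{k\ge1}{\rm sech}\,kT\Big)\sum_{l\ge0}a_l^2\le\Big(1+\frac\pi T\Big)\sum_{l\ge0}a_l^2.$$

The sum defining $K$ splits into two sums of this kind, which accounts for the factor 2.

Third, by (12) the area of $\Omega$ is $\pi A$. Each horizontal segment of length $T$ in $\mathbb S$ is mapped to a curve of length at least $2\pi$. The Cauchy–Schwarz inequality gives $\pi A=\iint|\varphi'|^2\ge\pi\cdot4\pi^2/T$, that is,

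$$T\ge4\pi^2/A.\tag{17}$$

Now cut $[0,1]$ into intervals of lengths $m_j$, **arranged in increasing order of $d_j$**. Let $j(t)$ be the label of the interval containing $t$, and set

$$G_t(s)=\int_0^tK(s-s_{j(r)})\,dr.$$

Then $G_1=G$, and so

$$G(s)^3=3\int_0^1G_t(s)^2\,K(s-s_{j(t)})\,dt.\tag{18}$$

Use (8), then (16) together with the ordering, and then the Cauchy–Schwarz inequality:

$${\rm Re}\,\varphi'=\frac A2\int_0^1\frac{J(s-s_{j(r)})}{d_{j(r)}}\,dr\ \ge\ \frac A{2\kappa\,d_{j(t)}}\int_0^tK(s-s_{j(r)})^2\,dr\ \ge\ \frac{A\,G_t(s)^2}{2\kappa\,t\,d_{j(t)}}.$$

Insert this bound on $G_t^2$ into (18), and the result into (11). By (15) the factor $d_{j(t)}$ cancels:

$$-\Phi_\mu'''\le\frac{6\kappa}A\int_0^1t\,d_{j(t)}\left[\frac1\pi\int_0^TK(s-s_{j(t)})\frac{{\rm Re}\,\varphi'}{|\varphi'|^2}\,ds\right]dt=\frac{6\kappa}A\int_0^1t\,dt=\frac{3\kappa}A.$$

By (17), $3\kappa/A\le6/A+3/(2\pi)$. The right side of (11) is positive, so (2) holds whenever $A\mu$ is covering.

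For general $\mu$, take the measures $\mu_k$ of (6). By (4), the inequalities (2) pass to the limit in the sense of distributions. Thus $\Phi_\mu'''$ is a locally bounded function, which gives the regularity stated in Theorem 1.

If $f_\mu$ agrees with an analytic $f_0$ to the left of $A_*$, then $f_\mu-f_0$ and its first two derivatives vanish at $A_*$. Hence $f_\mu-f_0=O(|A-A_*|^3)$, and the order is at least 3.

It remains to check the claim of optimality. For $\mu=\delta_0$ and $A<\pi^2$, (5) gives $\Phi_\mu'=A-A\log A$, so $-\Phi_\mu'''=1/A$. For uniform $\mu$, $\psi_{A\mu}$ is the convex envelope of $2y^2-A|y|$. Then $\Phi_\mu'=-A^2/8$ and $-\Phi_\mu'''=1/4$. The first example attains at least one eighth of the bound (2) for $A\le4$, and the second does so for $A\ge4$. This completes the proof of Theorem 1.

## 4 The Douglas–Kazakov transition is the last one

Fix $A_0\ge\pi^2$. If $A_0=\pi^2$, assume that $\mu$ is not a point mass. Take $\mu_k\to\mu$ as in (6). We show that the functions $\Phi_{\mu_k}'''$ extend holomorphically to a fixed disc about $A_0$, with a fixed bound. Theorem 2 then follows from Montel's theorem and (4).

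### 4.1 The period stays bounded

Consider the parameters of the droplet of $A_0\mu_k$. Put

$$H(s)=2\tau'(s)=\sum_{l\in\mathbb Z}{\rm sech}^2\frac{s+lT}2.$$

Summing (9) over $j$ gives

$$A_0=\sum_{i,j}b_ib_jH(s_i-s_j).$$

Suppose that $T\to\infty$ along a subsequence. Let $\|s\|$ denote the distance from $s$ to $T\mathbb Z$. Then $H(s)=1-\tanh^2(\|s\|/2)+o(1)$ uniformly on $\mathbb R$. Since $\sum_jb_j=\pi$,

$$A_0=\pi^2-\sum_{i,j}b_ib_j\tanh^2\frac{\|s_i-s_j\|}2+o(1).$$

This forces $A_0=\pi^2$. It also forces all but $o(1)$ of the weights $b_j$ to lie within distance $o(1)$ of one point, modulo $T$.

On the real axis $0<\varphi'\le\pi/2+o(1)$. By (9), the masses $m_j\le Cb_j$ and the positions $\theta_j=\varphi(s_j)$ then concentrate at one point as well. So $\mu$ is a point mass, contrary to assumption.

Together with (17), this confines $T$ to a compact subinterval of $(0,\infty)$. On the real axis $H$ and $J$ are then bounded above and below by positive constants. Hence so are the numbers $d_j$ and the function in (8), uniformly in $k$.

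### 4.2 A closed system of differential equations

On the upper edge of the strip, ${\rm Im}\,w=V/|\varphi'|=G/(2|\varphi'|^2)$. The harmonic function ${\rm Im}\,w$ is periodic, and odd in ${\rm Im}\,\sigma$. Differentiating its Poisson integral gives, for real $\sigma$,

$$w'(\sigma)=\frac1{2\pi}\int_0^T\frac{J(\sigma-s)\,G(s)\,ds}{\varphi'(s+i\pi/2)\,\varphi'(s-i\pi/2)},\qquad\varphi'(\sigma)=\frac A4\sum_j\frac{m_j}{d_j}H(\sigma-s_j).$$

Differentiating $\varphi(s_j)=\theta_j$ and $d_j=\varphi'(s_j)$, and using (13), we find

$$\dot s_j=-\int_0^{s_j}w'(\sigma)\,d\sigma,\qquad\dot d_j=d_j\,w'(s_j),\qquad\dot T=-\int_0^Tw'(\sigma)\,d\sigma.\tag{19}$$

This is a closed system for $T$, the $s_j$ and the $d_j$.

Now move each of $A$, $T$, $s_j$, $d_j$ from its value at $A_0$ by a complex number of modulus at most $r$, and take all integrals along straight segments. Every sum over $j$ above is an average with weights $m_j$. So $\varphi'(s\pm i\pi/2)$ changes by $O(r)$, uniformly in the number of atoms. For small $r$ it stays away from zero, and no pole of $H$, $J$ or $K$ is approached.

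The right sides of (19) are thus holomorphic and bounded on a ball in the maximum norm. The same holds for (11), with $|\varphi'|^2$ written as $\varphi'(s+i\pi/2)\varphi'(s-i\pi/2)$. The radius and the bound do not depend on $k$.

Picard iteration in the maximum norm now solves (19) holomorphically in a disc about $A_0$ whose radius does not depend on $k$. By uniqueness, this solution continues the real one. Substituting it into (11) gives the required extension, and Theorem 2 is proved.

## 5 Examples

### 5.1 A pair of clusters

Let $\eta=M(\delta_{-d}+\delta_d)$, with $M$ and $d$ small. For $M\le d^2$ the droplet consists of two discs, by (5) and (D2).

For $M>d^2$ it is the classical Neumann oval. Define $b>d$ and $0<q<1$ by

$$b^2=\frac{M+d^2}2,\qquad\frac{2q}{1+q^2}=\frac db,$$

and put

$$g(\zeta)=\frac{2b(1-q^2)\zeta}{1-q^2\zeta^2}.$$

This map is injective on the closed unit disc, where $|g|\le2b\le2\sqrt M$. Direct calculation gives

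$$g(\pm q)=\pm d,\qquad(1-q^2)g'(q)=M/b.$$

The function $S$ defined by $S(g(\zeta))=g(1/\zeta)$ equals $\bar z$ on the boundary of the image. Its poles are simple, at $\pm d$, with residue $b(1-q^2)g'(q)=M$. The converse part of the proof of the Lemma then shows that the image is the droplet.

As in Section 3.2, $\partial u/\partial M$ is $4\pi$ times the sum of the Green functions with poles at $\pm d$:

$$\frac{\partial u}{\partial M}=-\log\left|\frac{\zeta-q}{1-q\zeta}\right|^2-\log\left|\frac{\zeta+q}{1+q\zeta}\right|^2.$$

Near $z=d$ this equals $-\log|z-d|^2+2\log(M/b)-2\log(d/b)+o(1)$. Combining this with (5), we have for all $M\ne d^2$

$$\frac{\partial u}{\partial M}=-\log|z-d|^2+\log M+\log_+(M/d^2)+o(1)\qquad(z\to d).\tag{20}$$

### 5.2 Prescribed transitions

Fix $\bar A<\pi^2$, points $A_j\in(0,\bar A)$, and masses $m_j>0$ for $j\ge1$, such that

$$2\sum_jm_j<1,\qquad2\sum_j\sqrt{\bar Am_j}<\pi-\sqrt{\bar A}.\tag{21}$$

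Any positive sequence with $\sum_j\sqrt{m_j}<\infty$ satisfies (21) after multiplication by a small constant.

By (21) we can choose real points $x_j$ so that the discs of radius $2\sqrt{\bar Am_j}$ about them are disjoint in $\mathcal C$, and disjoint from the disc $|z|<\sqrt{\bar A}$. Put $m_0=1-2\sum_{j\ge1}m_j$ and

$$\mu=m_0\delta_0+\sum_{j\ge1}m_j\Big(\delta_{x_j-\sqrt{A_jm_j}}+\delta_{x_j+\sqrt{A_jm_j}}\Big).$$

Suppose first that there are finitely many pairs. For $A<\bar A$, the droplets of the central atom and of the separate pairs lie in these disjoint discs. By (D2), $u_{A\mu}$ is the sum of their functions $u$. Since $Q_{A\mu}$ is affine in $A$, formulas (3), (5) and (20) give

$$\Phi_\mu''={\rm const}-m_0^2\log A-2\sum_{j\ge1}m_j^2\big[\log A+\log_+(A/A_j)\big].$$

Hence, as distributions on $(0,\bar A)$,

$$-A\,\Phi_\mu'''(A)=m_0^2+2\sum_{j\ge1}m_j^2+2\sum_{j:\,A_j<A}m_j^2.\tag{22}$$

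For infinitely many pairs, keep the first $k$ of them, move the remaining mass to the origin, and let $k\to\infty$. By (4), formula (22) still holds.

Letting the $A_j$ enumerate $E$ proves Theorem 3(ii). A single pair with $A_1=A_*$ proves (i) for $\alpha=3$.

For $\alpha>3$, choose $\bar A\in(A_*,\pi^2)$ and a small $\varepsilon>0$, and take

$$t_j=(\bar A-A_*)e^{-\sqrt j},\qquad A_j=A_*+t_j,\qquad m_j^2=\varepsilon\big(t_j^{\alpha-3}-t_{j+1}^{\alpha-3}\big).$$

The last sum in (22) vanishes for $A\le A_*$. For $A>A_*$ it telescopes, and because $t_{j+1}/t_j\to1$ it is asymptotic to $\varepsilon(A-A_*)^{\alpha-3}$ as $A\downarrow A_*$. Three integrations give a transition of order $\alpha$. This completes the proof of Theorem 3.

### 5.3 Complex angles

Let $\mu$ be the uniform probability measure on the two circles $y=\pm1$. Then $Q_{A\mu}=2y^2-A\max(|y|,1)$, and $\psi_{A\mu}$ is the convex envelope of this function of $y$.

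For $A\le8$, the envelope near $y=1$ is the common tangent at $y=1\pm A/8$. For $A\ge8$, it is the constant $-A^2/8$ on $|y|\le A/4$. By (3),

$$\Phi_\mu'(A)=\begin{cases}2-A-A^2/32,&A\le8,\\-A^2/8,&A\ge8.\end{cases}$$

Thus $\Phi_\mu''$ jumps from $-3/2$ to $-2$ at $A=8$, and the transition is of second order. Here two bands merge along a whole circle at once.

## 6 Conclusion

For walkers that return to their starting configuration, the possible orders of a transition are exactly the real numbers $\alpha\ge3$. The single cluster studied in [4] is extremal in two ways. No configuration has a transition of lower order. In Model I, every configuration whose limit is not a point mass has an analytic free energy for all $L\le2\sqrt N$. The uniqueness of the transition does not extend to general configurations, since transitions can be dense.

Several questions remain open. We have not found the best constants in (2). In our examples of order $\alpha>3$ the critical point is a limit of third order transitions, and we have not determined the possible orders of isolated transitions. Finally, the proof needs the determinant in (1) to be a Gram determinant. It says nothing about walkers whose final configuration differs from the initial one, where winding around the circle may give other singularities (compare [25]).

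## Appendix A. Large $N$ limit of the reunion probability on a circle

We prove (3). The angles lie in a fixed compact subset of $\mathcal C$, and constants may depend on this set and on $A$. By continuity of $Z_N$ we may assume that the angles are distinct. Put $\lambda=N/A$, and take $N$ so large that $\lambda\ge1$.

The function $k$ is the reproducing kernel of the space of entire functions $F$ with $F(z+2\pi)=e^{2\pi ia}F(z)$ and finite norm

$$\|F\|^2=c_\lambda\int_{\mathcal C}|F|^2e^{-2\lambda y^2}\,dx\,dy,\qquad c_\lambda=(\lambda/2\pi^3)^{1/2}.$$

Indeed, the functions $e^{inz}$ form an orthogonal basis, with $\|e^{inz}\|^2=e^{n^2/2\lambda}$.

The ratio of the $j$th and $(j-1)$th leading minors of the Gram matrix in (1) is the maximum of $|F(\theta_j)|^2/\|F\|^2$ over the $F$ vanishing at $\theta_1,\dots,\theta_{j-1}$. Write such an $F$ as $g\prod_{i<j}2\sin\frac{z-\theta_i}2$, where $g$ is entire, and periodic or antiperiodic according to $j$ and $a$. Then $Z_N=\prod_jB_j$, where

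$$B_j=\max_g\frac{|g(\theta_j)|^2}{c_\lambda\int|g|^2e^{-\lambda Q_{\eta_j}}},\qquad\eta_j=\frac1\lambda\sum_{i<j}\delta_{\theta_i}.$$

We claim that, uniformly in $j$,

$$\log B_j=\lambda\psi_{\eta_j}(\theta_j)+O(\log N).\tag{23}$$

In the proof we drop the subscript $\eta_j$.

**Upper bound.** Suppose that $\int|g|^2e^{-\lambda Q}=1$. The function $v=\log|g|^2-\lambda Q$ becomes subharmonic on adding $\lambda|z-z_0|^2$. Average over the disc of radius $\lambda^{-1/2}$ about $z_0$ and apply Jensen's inequality. This gives

$$v(z_0)\le\tfrac12+\log(\lambda/\pi)\le\log\lambda$$

for every $z_0$. So $\lambda^{-1}\log(|g|^2/\lambda)$ is a subharmonic minorant of $Q$, and it is therefore at most $\psi$.

**Lower bound.** We use Hörmander's theorem [26, Theorem 2.2.1′] in one variable. Let $W$ be subharmonic on a plane domain, with $\Delta W\ge4c$ for a positive continuous function $c$. Then $\bar\partial v=h$ has a solution with

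$$\int|v|^2e^{-W}\le\int|h|^2e^{-W}/c$$

whenever the right side is finite. The same statement holds on $\mathcal C$ for periodic or antiperiodic functions. To see this, use the coordinate $e^{iz}$, and multiply by $e^{iz/2}$ in the antiperiodic case. Both steps only add a multiple of the harmonic function $y$ to the weight.

Take

$$W=(\lambda-1)\psi+y^2+\ell(z-\theta_j).$$

Then $\Delta W\ge2$ and $W\le\lambda Q+C$. Let $\chi$ be a smooth cutoff equal to 1 within distance $1/\lambda$ of $\theta_j$, supported within distance $2/\lambda$, and with $|\nabla\chi|\le C\lambda$. Extend it with the required periodicity.

By (P1), $\lambda\psi$ varies by $O(1)$ on the support of $\chi$. So there is a solution of $\bar\partial v=\bar\partial\chi$ with

$$\int|v|^2e^{-W}\le C\lambda^2e^{-\lambda\psi(\theta_j)}.$$

Near $\theta_j$ the function $v$ is holomorphic and $e^{-W}$ is not integrable, so $v(\theta_j)=0$. Hence $g=\chi-v$ is entire, $g(\theta_j)=1$, and

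$$\int|g|^2e^{-\lambda Q}\le2\int|\chi|^2e^{-\lambda\psi}+C\int|v|^2e^{-W}\le C\lambda^2e^{-\lambda\psi(\theta_j)}.$$

This proves (23).

**Summation.** Since $Z_N$ is symmetric, we may order the angles so that $N^{-1}\sum_j\delta_{(j/N,\theta_j)}$ converges weakly to $dt\otimes\mu$ on $[0,1]\times\mathcal C$. Such orderings exist: under a uniformly random ordering, the integral of a continuous test function has the right limiting mean and variance $O(1/N)$.

With this ordering, $\eta_j-\frac{(j-1)A}N\mu\to0$ weakly, uniformly in $j$. By (23) and (P1)–(P3),

$$\frac{\log Z_N}{N^2}=\frac1{AN}\sum_{j=1}^N\psi_{\eta_j}(\theta_j)+o(1)\ \longrightarrow\ \frac1A\int_0^1\!\int\psi_{tA\mu}\,d\mu\,dt.$$

This is (3).

## Appendix B. Absorbing and reflecting walls

Let $0<\theta_j<\pi$, and let $k$ be the kernel (1) for $2N$ walkers with $a=0$. For $A=2\pi^2N/L^2$, the absorbing and reflecting heat kernels in the angle variable are constant multiples of $k^-$ and $k^+$, where

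$$k^\pm(\theta,\theta')=k(\theta,\theta')\pm k(\theta,-\theta').$$

By the Karlin–McGregor formula, the reunion densities are the corresponding determinants. As in (1), we divide by factors independent of $L$:

$$Z^+=\frac{\det[k^+(\theta_i,\theta_j)]}{\prod_{i<j}(2\cos\theta_i-2\cos\theta_j)^2},\qquad Z^-=\frac{\det[k^-(\theta_i,\theta_j)]}{\prod_{i<j}(2\cos\theta_i-2\cos\theta_j)^2\prod_j(2\sin\theta_j)^2}.$$

Block diagonalization of the matrix in (1) for the $2N$ angles $\pm\theta_j$ gives $Z^+Z^-=Z_{2N}(A;\pm\theta)$. Therefore

$$N^{-2}\log Z^++N^{-2}\log Z^-\to4f_\mu(A).\tag{24}$$

The kernels $k^\pm/2$ reproduce the even and odd functions in the space of Appendix A, now with $\lambda=2N/A$. An even or odd function that vanishes at $\theta_i$ also vanishes at $-\theta_i$. An odd one vanishes at $0$ and $\pi$ as well.

The upper bound in (23) therefore applies to the $j$th factor of $Z^\pm$, with

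$$\eta_j=\lambda^{-1}\sum_{i<j}(\delta_{\theta_i}+\delta_{-\theta_i}),$$

to which $\lambda^{-1}(\delta_0+\delta_\pi)$ is added in the odd case. Summing as in Appendix A, and using that $\psi_{t\mu}$ is even in $x$, we get $\limsup N^{-2}\log Z^\pm\le2f_\mu(A)$. By (24), both sequences converge to $2f_\mu(A)$.
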